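# A square-root law for denoising by compression and for combining arbitrary denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that compresses noisy data well can be turned into a near-optimal causal filter. No comparable reduction is known for denoising, where each symbol is estimated from the entire noisy sequence. Even the problem of matching the better of two arbitrary denoisers has been solved only for the binary symmetric channel. We determine the threshold for both problems.

Consider an invertible memoryless channel with an output symbol that every input can produce. We convert any model $Q$ of the noisy sequence into a denoiser whose excess risk over the Bayes denoiser is
$$O\left(\sqrt{\frac{1+\mathsf{KL}(P\|Q)}{\sqrt n}}\right),$$
where $P$ is the true law of the $n$ noisy symbols. No assumption is made on the source. Redundancy $o(\sqrt n)$ therefore suffices for asymptotically optimal denoising, and we prove that no larger order does.

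For combining $N$ arbitrary denoisers, we show that the minimax regret under squared loss is $\Theta(\min\{1,\log N/\sqrt n\})$ on every nontrivial binary-input channel. Invertibility alone is not enough: on an invertible ternary channel, the regret against two denoisers stays bounded away from zero. We also give polynomial-time reductions with weaker rates.

## 1 Introduction

In discrete denoising, an unknown sequence $X=(X_1,\dots,X_n)$ passes through a known memoryless channel, and the learner estimates each $X_i$ from the output $Z$. The learner has no clean training data. The optimal estimate is a function of $Z_i$ and of the conditional law of $Z_i$ given all other noisy symbols. Learning these leave-one-out conditionals is the basis of the discrete universal denoiser (Weissman et al., 2005) and of self-supervised denoising (Batson and Royer, 2019).

Models of noisy data are usually judged by their likelihood, or equivalently by their code length. The excess code length of a model $Q$ is its *redundancy* $R=\mathsf{KL}(P\|Q)$, where $P$ is the law of $Z$. Redundancy can be bounded by counting parameters, without mixing or identifiability assumptions. A reduction from denoising to compression would give denoising guarantees of the same generality.

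### 1.1 Causal and non-causal estimation

The causal problem is well understood. By the chain rule, the one-sided conditionals of $Q$ have average KL error $R/n$. They yield a filter with excess risk $O(\sqrt{R/n})$, and Yan et al. (2025) extend this approach to bounded lookahead. Similarly, any $N$ causal filters can be combined with regret $O(\sqrt{\log N/n})$ (Weissman et al., 2007).

Leave-one-out conditionals obey no such chain rule. Let $P$ have full support on $\{\pm1\}^n$, and let $Q(z)\propto P(z)(1+\frac12\prod_i z_i)$. Then $R\le\log3$, yet the conditional odds of every coordinate are wrong by a factor of three in every context.

Combining denoisers is also harder than combining filters. Ordentlich (2013) asked whether one can always denoise asymptotically as well as the better of two given denoisers. He showed that selection by an unbiased loss estimate can fail, and obtained a positive answer for the binary symmetric channel. We study the general form of these questions:

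> *How well must one compress in order to denoise optimally, and how many arbitrary denoisers can one compete with?*

### 1.2 The channel as a random clock

Suppose that $X$ is a codeword from a code whose rate is close to the channel capacity. The information delivered by the channel fluctuates on the scale $\sqrt n$. Hence $R$ nats of knowledge about the code decide whether decoding succeeds with probability about $R/\sqrt n$. This limits what any reduction can achieve.

The same fluctuation gives a positive result. Part of the channel noise can be generated by a Markov chain that resamples one coordinate per step and runs for a Poisson number of steps. At each step, the divergence between two laws drops by at least their leave-one-out error, and the total drop is at most $R$. The number of steps is uncertain on the scale $\sqrt n$, so the error at the step where the channel stops should be about $R/\sqrt n$. Our proof makes this precise by smoothing the model over the same time scale.

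### 1.3 Our main contributions

- **A reduction from denoising to compression.** Theorem 1 turns any model into a denoiser with excess risk $O(\sqrt{1+R}\,n^{-1/4})$. It holds for every source and every bounded loss.

- **Combining arbitrary denoisers.** Theorem 2 gives regret $O(\sqrt{\log N}\,n^{-1/4})$ for bounded losses on every individual clean sequence. For squared loss on binary-input, erasure or strictly positive channels, the regret is $O(\log N/\sqrt n)$.

- **Matching lower bounds and an impossibility result.** Theorem 3 shows that the squared-loss rate is tight on each of these channels, and that the general bound cannot be improved in terms of its parameters. It also answers Ordentlich's question negatively for general invertible channels.

- **Polynomial-time reductions.** Theorem 4 achieves vanishing excess risk from code lengths alone when $R=o(n^{1/4}/\log n)$. If the marginals of the model can be evaluated, it covers the full range $R=o(\sqrt n)$.

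### 1.4 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $z_{-i}$ is $z$ without its $i$-th coordinate. Distributions are row vectors. For a distribution $A$ on $\mathcal Z^n$, let $A_i(\cdot\mid z_{-i})$ be the conditional law of coordinate $i$, chosen arbitrarily on null contexts. The *leave-one-out divergence* is
$$\mathcal D(A\|B)=\frac1n\sum_{i=1}^n\mathbb E_{Z\sim A}\,\mathsf{KL}\big(A_i(\cdot\mid Z_{-i})\,\|\,B_i(\cdot\mid Z_{-i})\big).$$
We write $H$ for entropy and $I$ for mutual information. Unless called universal, the constants $c,C$ and those in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the channel and the loss.

### 1.5 Other related works

**Universal denoising.** Weissman et al. (2005) attain the Bayes risk asymptotically for stationary sources and compete with sliding-window denoisers. Viswanathan and Ordentlich (2009) prove lower bounds for that class. Yu and Verdú (2006) build two-sided models of stationary sources from one-sided ones. Frey et al. (2026) treat i.i.d. signals with an unknown channel. These results use stationarity, independence or bounded windows, none of which we assume.

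**Estimation from compression.** Denoisers based on lossy compression behave like posterior samples and generally do not attain the Bayes risk (Donoho, 2002; Weissman and Ordentlich, 2005). Han et al. (2024) derive next-symbol prediction bounds from redundancy without mixing assumptions.

**Earlier techniques used here.** Adding a statistically undetectable amount of noise is the idea behind Ordentlich's positive result. A related fluctuation argument appears in Chayes et al. (1986). Verdú (2010) connects the decay of relative entropy under noise to mismatched estimation. For resampling noise, Dmitriev et al. (2026) write the score entropy as a leave-one-out KL divergence plus a nonnegative term, and our Lemma 1 is a discrete-time form of the resulting inequality. Our lower bounds use random coding in the dispersion regime (Polyanskiy et al., 2010) and the random set system of Talagrand (1996). Apart from textbook facts, everything we use is proved below.

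## 2 Problem setup

### 2.1 Channel and loss

The alphabets $\mathcal X$ and $\mathcal Z$ are finite, with $|\mathcal X|\ge2$. Given $X\in\mathcal X^n$, the symbols $Z_i\sim\Pi(X_i,\cdot)$ are independent.

**Assumption 1.**

(a) The matrix $\Pi$ has a right inverse $\Pi^+$, so that $\Pi\Pi^+=\mathrm{Id}$. We put $\Gamma=\max_z\sum_x|\Pi^+(z,x)|$, which is at least one.

(b) There are $\beta>0$ and a distribution $\nu$ on $\mathcal Z$ such that $\Pi(x,z)\ge\beta\nu(z)$ for all $x,z$.

Part (a) is the standard invertibility assumption. Part (b) says that some column of $\Pi$ is strictly positive. Both hold for erasure channels with erasure probability in $(0,1)$. They also hold for every *nontrivial* binary-input channel, meaning one whose two rows are distinct and have overlapping supports.

The loss $\Lambda:\mathcal X\times\mathcal A\to[0,1]$ is continuous on a compact action set $\mathcal A$. The main examples are Hamming loss, with $\mathcal A=\mathcal X$, and squared loss, with $\mathcal X\subset\mathcal A=[0,1]$. A *denoiser* is a possibly randomized map $f:\mathcal Z^n\to\mathcal A^n$. Its risk is
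$$r(x,f)=\frac1n\sum_{i=1}^n\mathbb E\big[\Lambda(x_i,f_i(Z))\mid X=x\big].$$

### 2.2 Two notions of regret

**Regret against the Bayes denoiser.** A *source* is an arbitrary law for $X$. Let $\mathcal B(X\mid Z)=\min_f\mathbb E\,r(X,f)$ be its Bayes risk, and define
$$\mathrm{Reg}(f)=\mathbb E\,r(X,f)-\mathcal B(X\mid Z).$$

**Regret against given denoisers.** For $N\ge2$, define
$$\mathfrak R_n(N)=\sup_{f^1,\dots,f^N}\ \inf_f\ \max_{x\in\mathcal X^n}\Big[r(x,f)-\min_{j\in[N]}r(x,f^j)\Big].$$
The denoisers $f^j$ are unrestricted and see the same data as $f$. Ordentlich's question is whether $\mathfrak R_n(2)\to0$.

## 3 Denoising with a smoothed model

### 3.1 The denoiser

Given an estimate $\widehat p$ of $P_i(\cdot\mid z_{-i})$, we use the decision rule of Weissman et al. (2005):
$$\mathrm{dec}(\widehat p,z_i)\in\arg\min_{a\in\mathcal A}\sum_x(\widehat p\,\Pi^+)(x)\,\Pi(x,z_i)\,\Lambda(x,a).\tag{1}$$

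Let $T$ be the Markov kernel on $\mathcal Z^n$ that picks a uniform coordinate and resamples it from $\nu$. Put $\sigma=\sqrt{\beta n}$. For any distribution $A$, define
$$\widetilde A=\frac1{1+\sigma}\sum_{g\ge0}\Big(\frac\sigma{1+\sigma}\Big)^gAT^g.\tag{2}$$
This applies $T$ a geometric number of times with mean $\sigma$. The geometric law gives the identity
$$(1+\sigma)\widetilde A=A+\sigma\widetilde AT.\tag{3}$$

> **Algorithm 1: Denoising from a model of the noisy data**
>
> **Input:** a distribution $Q$ on $\mathcal Z^n$ and the observed sequence $z$.
>
> 1. Form the smoothed model $\widetilde Q$ by (2).
> 2. For each $i\in[n]$, output $\mathrm{dec}\big(\widetilde Q_i(\cdot\mid z_{-i}),z_i\big)$.

Only the model is smoothed. Adding the same amount of noise to the data could increase the Bayes risk by a constant, as for a code near capacity.

### 3.2 The smoothed oracle

The analysis passes through an oracle that runs Algorithm 1 with the true law $P$. This separates two errors. The *model error* $\mathcal D(\widetilde P\|\widetilde Q)$ compares the algorithm with the oracle. The *smoothing error* $\mathcal D(P\|\widetilde P)$ compares the oracle with the Bayes denoiser and does not involve $Q$.

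## 4 Main results

Full proofs are in Appendix B.

**Theorem 1.** *Under Assumption 1, for every source, every loss and every distribution $Q$ on $\mathcal Z^n$, the denoiser $f$ of Algorithm 1 satisfies*
$$\mathrm{Reg}(f)\le7\Gamma\sqrt{\frac{1+\mathsf{KL}(P\|Q)}{\sqrt{\beta n}}}.$$

The model $Q$ need not be the output law of any source. The alphabet sizes enter only through $\Gamma$ and $\beta$.

*Proof sketch.* The regret is controlled by the $\ell_1$ error of the leave-one-out conditionals. Proposition 1 bounds its two parts. The model error is an average under $\widetilde P$, and we transfer it to $P$ by Cauchy–Schwarz. This costs only a constant because the smoothing is hidden within the fluctuations of the channel.

**Proposition 1.** *Under Assumption 1(b), if $\sigma\ge1$, then*
$$\mathcal D(\widetilde P\|\widetilde Q)\le\frac{\mathsf{KL}(P\|Q)}\sigma\qquad\text{and}\qquad\mathcal D(P\|\widetilde P)\le\frac5\sigma.$$

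**Parametric sources.** Theorem 1 yields empirical Bayes guarantees from a single dependent sample.

**Corollary 1.** *Let $\{\mu_\theta:\theta\in\Theta\subset[0,1]^k\}$ be sources with $\mu_\theta(x)\le e^{L\|\theta-\theta'\|_\infty}\mu_{\theta'}(x)$ for all $x,\theta,\theta'$, where $L>0$. Under Assumption 1, a single denoiser has regret at most $7\Gamma\sqrt{2+k\log(1+L)}\,(\beta n)^{-1/4}$ for every $\theta$.*

When $L$ is polynomial in $n$, the regret vanishes for $k=o(\sqrt n/\log n)$. This includes Ising and Potts models with $k$ bounded parameters on arbitrary graphs, even at a phase transition.

**Combining denoisers.** By the minimax theorem, $\mathfrak R_n(N)$ is the largest reduction in Bayes risk that an $N$-valued message about $X$ can provide. The clock argument bounds this reduction.

**Theorem 2.** *Under Assumption 1, for every loss,*
$$\mathfrak R_n(N)\le\Gamma\sqrt{\frac{2(2+\log N)}{\sqrt{\beta n}}}.$$
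*Suppose also that each column of $\Pi$ is strictly positive or has at most one nonzero entry. Let $\kappa$ be the smallest nonzero entry of $\Pi$. Then, for squared loss,*
$$\mathfrak R_n(N)\le\frac{2\Gamma^2}{\kappa^2}\cdot\frac{2+\log N}{\sqrt{\beta n}}.$$

The column condition holds for all binary-input, erasure and strictly positive channels.

**Lower bounds.**

**Theorem 3.**

(i) *Fix a channel satisfying Assumption 1, with Hamming or squared loss. For all sufficiently large $n$ and all $N\ge2$,*
$$\mathfrak R_n(N)\ge c\min\{1,\log N/\sqrt n\}.$$

(ii) *For all sufficiently large $n$, there are an erasure channel with $\beta=1/2$ and $\Gamma=2$, on an alphabet depending on $n$, and a $\{0,1\}$-valued loss such that*
$$\mathfrak R_n(N)\ge c\min\Big\{1,\sqrt{\log N/\sqrt n}\Big\}\qquad\text{for all }N\ge2.$$
*Here $c>0$ is universal.*

(iii) *Let $q\ge3$ and $\Pi(x,z)=\mathbf 1\{x\ne z\}/(q-1)$ on $[q]$. This channel is invertible, and under Hamming loss $\mathfrak R_n(2)\ge1/60$ for every $n$.*

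These bounds also apply to denoising from compression. Each proof constructs at most $N$ sources such that every denoiser has the stated regret on one of them. The uniform mixture $Q$ of their output laws has redundancy at most $\log N$ for each. Thus part (ii) shows that Theorem 1 cannot be improved in terms of its parameters. Part (iii) shows that one zero in each column can destroy both theorems.

Together, Theorems 1–3 give the following.

**Corollary 2.** *Fix a channel satisfying Assumption 1, with Hamming or squared loss.*

1. *$\mathfrak R_n(N_n)\to0$ if and only if $\log N_n=o(\sqrt n)$.*
2. *Models can be converted into denoisers whose regret vanishes uniformly over all sources and models with $\mathsf{KL}(P\|Q)\le R_n$ if and only if $R_n=o(\sqrt n)$.*
3. *For squared loss under the column condition, $\mathfrak R_n(N)\asymp\min\{1,\log N/\sqrt n\}$ for large $n$.*

**Computation.** Evaluating $\widetilde Q$ may take exponential time, and the denoiser in Theorem 2 solves a minimax problem of exponential size. The following reductions are efficient.

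**Theorem 4.** *Suppose Assumption 1 holds, $n\ge2$, and a number $R\ge\mathsf{KL}(P\|Q)$ is given.*

(i) *If the marginals of $Q$ can be evaluated, a polynomial-time denoiser using $O(n)$ evaluations has regret $O\big(((1+R)/\sqrt n)^{1/3}\big)$.*

(ii) *If $\Pi$ is strictly positive, a polynomial-time denoiser using $O(n^4)$ evaluations of $Q$ itself has regret $O\big(\sqrt{(1+R)\log n/n^{1/4}}\big)$.*

*An application of (1) is counted as one step.*

The second denoiser averages the code lengths of randomly perturbed copies of the data. It can be run with any lossless compressor as a black box.

## 5 Discussion

Causal filtering tolerates redundancy $o(n)$, whereas denoising tolerates exactly $o(\sqrt n)$ in the worst case. The same gap separates the logarithms of the numbers of filters and denoisers that can be combined. Three finer questions are not resolved here.

- For Hamming loss on a fixed channel, we determine the threshold but not the exact rate. The regret lies between $\log N/\sqrt n$ and its square root.
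- We do not know whether polynomially many code-length evaluations suffice for redundancies between $n^{1/4}$ and $n^{1/2}$.
- For three or more inputs, we do not classify the invertible channels that have no positive column.

## Appendix A Technical preparations

The four lemmas below are proved in Appendix C. The first says that one step of noise dissipates the leave-one-out divergence.

**Lemma 1.** *If $\mathsf{KL}(A\|B)<\infty$, then $\mathcal D(A\|B)\le\mathsf{KL}(A\|B)-\mathsf{KL}(AT\|BT)$.*

The second says that extra steps are hard to detect in a channel output.

**Lemma 2.** *Under Assumption 1(b), the output law $P$ of any source satisfies:*

(i) *$\chi^2(PT\|P)\le\sigma^{-2}$;*

(ii) *$\sum_zP(z)^2/\widetilde P(z)\le16$, provided that $\sigma\ge1$.*

The third is the usual bound for the plug-in rule (1).

**Lemma 3.** *Let $Y$ be conditionally independent of $Z_i$ given $X_i$, and let $\widehat p$ be a function of $Y$. Under Assumption 1(a), the expected loss of $\mathrm{dec}(\widehat p,Z_i)$ for $X_i$ exceeds that of the best function of $(Y,Z_i)$ by at most*
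$$\Gamma\,\mathbb E\big\|\Pr(Z_i=\cdot\mid Y)-\widehat p\big\|_1.$$

For the last lemma, let $J\in[N]$ be jointly distributed with $X$, and generate $Z$ from $X$ through the channel. Write $\mathcal B(X\mid Z,J)$ for the Bayes risk when $J$ is also observed.

**Lemma 4.** *With the supremum taken over all joint laws of $(J,X)$,*
$$\mathfrak R_n(N)=\sup\big[\mathcal B(X\mid Z)-\mathcal B(X\mid Z,J)\big].$$

We call the bracketed quantity the *gap*. Its contribution from each coordinate and each value of $Z$ is nonnegative.

## Appendix B Proof of our main results

### B.1 Proof of Proposition 1

Let $R=\mathsf{KL}(P\|Q)$, which we may assume finite.

**Model error.** Data processing gives $\mathsf{KL}(\widetilde P\|\widetilde Q)\le R<\infty$. By (3) and joint convexity,
$$(1+\sigma)\,\mathsf{KL}(\widetilde P\|\widetilde Q)\le R+\sigma\,\mathsf{KL}(\widetilde PT\|\widetilde QT).$$
Hence $\mathsf{KL}(\widetilde P\|\widetilde Q)-\mathsf{KL}(\widetilde PT\|\widetilde QT)\le R/\sigma$, and Lemma 1 gives the first claim.

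**Smoothing error.** Put $h=\log(P/\widetilde P)$ on the support of $P$. This is finite by (3), and Lemma 2(i) shows that $PT\ll P$. Identity (3) also gives $\widetilde PT\le(1+1/\sigma)\widetilde P$. By the Donsker–Varadhan inequality,
$$\mathsf{KL}(PT\|\widetilde PT)\ge\mathbb E_{PT}h-\log\sum_{z:P(z)>0}(\widetilde PT)(z)\,e^{h(z)}\ge\mathbb E_{PT}h-\frac1\sigma.$$
Lemma 1, Cauchy–Schwarz and Lemma 2(i) now yield
$$\mathcal D(P\|\widetilde P)\le\mathbb E_Ph-\mathbb E_{PT}h+\frac1\sigma\le\frac{\sqrt{\mathbb E_Ph^2}+1}\sigma.$$
We have $\mathbb E_Pe^{-h}\le1$, and Lemma 2(ii) gives $\mathbb E_Pe^h\le16$. Since $h^2\le e^h+e^{-h}-2$, it follows that $\mathbb E_Ph^2\le15$. This proves the second claim. ∎

### B.2 Proof of Theorem 1 and Corollary 1

The theorem is trivial if $\sigma<1$ or $R=\mathsf{KL}(P\|Q)=\infty$, so assume otherwise. We suppress the context $Z_{-i}$. Lemma 3 with $Y=Z_{-i}$ gives
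$$\frac{\mathrm{Reg}(f)}\Gamma\le\frac1n\sum_i\mathbb E_P\|P_i-\widetilde P_i\|_1+\frac1n\sum_i\mathbb E_P\|\widetilde P_i-\widetilde Q_i\|_1.$$
By Pinsker's inequality and Proposition 1, the first term is at most $\sqrt{10/\sigma}$. By Cauchy–Schwarz, the second is at most
$$\Big(\sum_z\frac{P(z)^2}{\widetilde P(z)}\Big)^{1/2}\Big(\frac1n\sum_i\mathbb E_{\widetilde P}\|\widetilde P_i-\widetilde Q_i\|_1^2\Big)^{1/2}\le\sqrt{\frac{32R}\sigma},$$
where we used Lemma 2(ii), Pinsker's inequality and Proposition 1. The sum is at most $\sqrt{42(1+R)/\sigma}$, which proves the theorem.

For the corollary, divide $[0,1]^k$ into $\lceil L\rceil^k$ equal cubes. Choose one parameter from each cube that meets $\Theta$, and let $Q$ be the uniform mixture of their output laws. The output law of every $\mu_\theta$ is pointwise at most $e\lceil L\rceil^kQ$. Thus $R\le1+k\log(1+L)$. ∎

### B.3 Proof of Theorem 2

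By Lemma 4, it suffices to bound the gap for an arbitrary pair $(J,X)$. Let $P^j$ be the law of $Z$ given $J=j$, and obtain $Z'$ from $Z$ by one step of $T$. Averaging Lemma 1 over the pairs $(P^J,P)$ gives
$$\frac1n\sum_iI(Z_i;J\mid Z_{-i})\le I(J;Z)-I(J;Z')=H(J\mid Z')-H(J\mid Z).$$

Let $\phi(j,z)=-\log\Pr(J=j\mid Z=z)$. Then $H(J\mid Z)=\mathbb E\phi(J,Z)$, and Gibbs' inequality gives $H(J\mid Z')\le\mathbb E\phi(J,Z')$. Lemma 2(i) applies to each $P^j$, so the $\chi^2$ divergence of $(J,Z')$ from $(J,Z)$ is at most $\sigma^{-2}$. The last display is therefore at most $\sigma^{-1}\sqrt{\mathbb E\phi(J,Z)^2}$.

Given $Z$, the values of $J$ with posterior mass below $e^{-s}/N$ have total mass at most $e^{-s}$. Hence $\Pr(\phi(J,Z)>\log N+s)\le e^{-s}$ for all $s\ge0$, and $\sqrt{\mathbb E\phi^2}\le\log N+\sqrt2$. We conclude that
$$\frac1n\sum_iI(Z_i;J\mid Z_{-i})\le\frac{2+\log N}\sigma.\tag{4}$$

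**General loss.** Apply Lemma 3 with $Y=(Z_{-i},J)$ and $\widehat p=P_i(\cdot\mid Z_{-i})$. The resulting denoiser does not use $J$. Pinsker's inequality and (4) give the first bound.

**Squared loss.** The gap equals $\frac1n\sum_i\mathbb E(\mathbb E[X_i\mid Z,J]-\mathbb E[X_i\mid Z])^2$. Let $u$ and $v$ be the laws of $X_i$ given $(Z_{-i},J)$ and given $Z_{-i}$. Let $m_u,m_v$ be the corresponding posterior means after observing $Z_i=z$. If column $z$ has one nonzero entry, then $m_u=m_v$. Otherwise $(u\Pi)(z)\ge\kappa$, and
$$|m_u-m_v|=\frac{\big|\sum_x(x-m_v)(u-v)(x)\Pi(x,z)\big|}{(u\Pi)(z)}\le\frac{\|u-v\|_1}\kappa\le\frac\Gamma\kappa\|u\Pi-v\Pi\|_1.$$
Square this inequality, and apply Pinsker's inequality and (4). ∎

### B.4 Proof of Theorem 3

In each part we construct the law of $(J,X)$ at random and bound the expected gap from below. Some realization has at least that gap, and Lemma 4 applies.

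#### B.4.1 Part (i)

**The one-letter problem.** Restrict the source to two inputs, labelled $0$ and $1$. For squared loss, the relabelling changes the loss by a constant factor. Bayes actions lie in $\{0,1\}$ for Hamming loss and in $[0,1]$ for squared loss. In both cases the average loss is $d(x,y)=\frac1n\sum_i(x_i-y_i)^2$, which satisfies
$$d(x,y')\le2d(x,y)+2d(y,y').$$

Choose a full-support law $\rho$ on $\{0,1\}$ under which no possible output has posterior exactly $1/2$. This excludes finitely many laws. Let $\psi$ be the one-letter Bayes rule, applied coordinatewise, and let $2b$ be its risk. Assumption 1(b) gives $b>0$. There is $\lambda\in(0,1]$ such that, under the source $\rho^{\otimes n}$, the conditional regret of an output $y$ given $Z=z$ is at least $\lambda d(y,\psi(z))$.

Put $P_*=(\rho\Pi)^{\otimes n}$ and $W(x,z)=\prod_i\Pi(x_i,z_i)/P_*(z)$. Under the i.i.d. source, $\log W(X,Z)$ is a sum of bounded i.i.d. terms. Their mean $\iota$ is positive because the two rows differ. For large $n$, with probability at least $1/2$,
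$$|\log W(X,Z)-n\iota|\le C\sqrt n\qquad\text{and}\qquad d(X,\psi(Z))\ge b.$$
Cover this range of $\log W$ by intervals of length $\log N$. For some $w\ge e^{n\iota-C\sqrt n}$, the event
$$E=\{w\le W(X,Z)\le Nw,\ d(X,\psi(Z))\ge b\}$$
has probability at least $c\min\{1,\log N/\sqrt n\}$.

**Construction.** Set $\eta=\lambda b/8$ and $M=\lfloor\eta w/4\rfloor$. For large $n$ we have $M\ge\eta w/8\ge1$. Draw $N-1$ codebooks, each with $M$ independent codewords from $\rho^{\otimes n}$. With probability $1/2$, set $J=N$ and draw $X\sim\rho^{\otimes n}$. Otherwise, let $J$ be uniform on $[N-1]$ and let $X$ be a uniform entry of codebook $J$.

Let $\mathbb E'$ denote expectation given $J<N$. Under this conditioning, $Z$ has density $S$ with respect to $P_*$, where $S(z)$ is the average of $W(x,z)$ over all codewords. Let $f$ be the Bayes denoiser that does not see $J$. Let $\Delta_j(z)\ge0$ be its conditional regret given $(J,Z)=(j,z)$. Then
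$$\text{gap}=\tfrac12\mathbb E_{P_*}\Delta_N(Z)+\tfrac12\mathbb E'\Delta_J(Z)\ge\tfrac12\mathbb E'\Big[\frac{\Delta_N(Z)}{S(Z)}+\Delta_J(Z)\Big].\tag{5}$$

**Averaging over codebooks.** Given $J<N$, the pair $(X,Z)$ now has the i.i.d. law. Each untransmitted codeword $X'$ is independent of this pair and satisfies $\mathbb E[W(X',Z)\mid X,Z]=1$. By Markov's inequality, both of the following hold with conditional probability at least $1/2$:

- the untransmitted codewords of codebook $J$ have total weight $W$ at most $4M$;
- all untransmitted codewords have total weight at most $4(N-1)M$.

Suppose these hold together with $E$. Then $S(Z)\le4+16/\eta$. The posterior given $(J,Z)$ puts mass at least $w/(w+4M)\ge1-\eta$ on $X$, so $\Delta_J(Z)\ge d(X,f(Z))-2\eta$. Therefore
$$\Delta_N(Z)+\Delta_J(Z)\ge\lambda\big[d(f(Z),\psi(Z))+d(X,f(Z))\big]-2\eta\ge\frac{\lambda b}4.$$
By (5), the expected gap is at least a constant times $\Pr(E)$. ∎

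#### B.4.2 Part (ii)

All constants in this part are universal.

**Construction.** Put $w=\lfloor\sqrt n\rfloor$, $L=w2^w$ and $\mathcal X=\{\pm1\}^L$. The channel erases each symbol with probability $1/2$. An action is a pair $(t,s)\in[L]\times\{\pm1\}$, with loss $\mathbf 1\{x_t\ne s\}$. Thus the denoiser chooses one bit of the symbol and guesses it.

Let $k=\min\{w,\lfloor\log_2N\rfloor\}$ and $a=c_0\sqrt{k/w}$, where $c_0\le1/2$ is chosen below. For each $t\in[L]$, independently draw a uniform $w$-element set $U_t\subset[n]$ and a uniform label $g(t)\in[k]$. Let $J$ be uniform on $\{\pm1\}^k$. Given $J$, the vectors $(X_{i,t})_{i\in[n]}$ are independent across $t$, with density
$$1+aJ_{g(t)}\prod_{i\in U_t}X_{i,t}$$
relative to the uniform law.

**A useful event.** Let $O$ be the set of unerased positions. Fix $i$, and condition on a set $O$ with $i\notin O$ and $\big||O|-n/2\big|\le\sqrt n$. Such sets have total probability at least $1/4$. For each $t$,
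$$p_0:=\Pr(U_t\subset O)=\prod_{j=0}^{w-1}\frac{|O|-j}{n-j}\asymp2^{-w},$$
$$p_1:=\Pr(U_t\setminus O=\{i\})=\frac{wp_0}{|O|-w+1}\asymp\frac1L.$$
Hence, with probability bounded below, exactly one index $t$ satisfies $U_t\setminus O=\{i\}$. Call this event $E_i$.

**The gap on $E_i$.** Given $(Z,J)$, the bit $X_{i,t}$ has mean $aJ_{g(t)}\prod_{l\in U_t\setminus\{i\}}X_{l,t}$. All other bits of $X_i$ have mean zero. The contribution of coordinate $i$ to the gap, given $Z$, is therefore
$$\frac a2\Big(1-\big|\mathbb E[J_{g(t)}\mid Z]\big|\Big).\tag{6}$$

Let $m$ count the indices $t'$ with $U_{t'}\subset O$ and $g(t')=g(t)$. The posterior of $J_{g(t)}$ depends only on the corresponding $m$ products. Given $J$, these are independent signs with mean $aJ_{g(t)}$. Given $O$ and the sets and labels, the expectation of $|\mathbb E[J_{g(t)}\mid Z]|$ is the total variation distance between their two possible laws. By Pinsker's inequality it is at most $a\sqrt{2m}$, since $a\log\frac{1+a}{1-a}\le4a^2$.

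Moreover,
$$\mathbb E[m\mid O,E_i]\le\frac{Lp_0}{k(1-p_1)}\le\frac{Cw}k.$$
For small enough $c_0$, the expectation of (6) given $O$ and $E_i$ is thus at least $a/4$. All other contributions are nonnegative, so the expected gap is at least $c\sqrt{k/w}$. ∎

#### B.4.3 Part (iii)

The eigenvalues of $\Pi$ are $1$ and $-1/(q-1)$, so it is invertible. Call $x$ *consistent* with $z$ if they differ in every coordinate. All consistent inputs have the same likelihood. A uniform input is consistent with a given $z$ with probability $a=(1-1/q)^n$.

Draw two codebooks, each with $M=\lfloor1/a\rfloor$ independent uniform codewords. Let $J$ be uniform on $\{1,2\}$, and let $X$ be a uniform entry of codebook $J$. The probability that each codebook has exactly one entry consistent with $Z$ is
$$Ma(1-a)^{2(M-1)}\ge\frac1{2e^2},$$
because $1/2\le Ma\le1$.

On this event, $(Z,J)$ determines $X$, whereas $Z$ leaves two equally likely entries. The conditional gap is half their normalized Hamming distance. That distance has expectation $(q-2)/(q-1)\ge1/2$. The expected gap is at least $1/(8e^2)>1/60$. ∎

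### B.5 Proof of Theorem 4

Let $Z'$ be obtained from $Z$ by resampling each coordinate from $\nu$ independently with probability $\gamma$. Given $X$, the KL divergence of $Z'_j$ from $Z_j$ is at most $\gamma^2\chi^2(\nu\|\Pi(X_j,\cdot))\le\gamma^2/\beta$. Pinsker's inequality gives
$$\mathrm{TV}\big((X,Z_i,Z'_{-i}),(X,Z_i,Z_{-i})\big)\le\gamma\sqrt{n/\beta}.\tag{7}$$

#### B.5.1 Part (i)

We may assume $\gamma_0=(1+R)^{1/3}n^{-2/3}\le1$. Draw $\gamma$ uniformly from $[0,\gamma_0]$, hide each coordinate with probability $\gamma$, and let $O$ be the visible set. Apply (1) with $\widehat p_i=Q(Z_i=\cdot\mid Z_{O\setminus\{i\}})$.

Let $F(\gamma)=\mathbb E_O\mathsf{KL}(P_O\|Q_O)$, where $P_O,Q_O$ are marginals. Differentiating in each hiding probability and using the chain rule gives
$$-F'(\gamma)=\sum_i\mathbb E\,\mathsf{KL}\big(P(Z_i=\cdot\mid Z_{O\setminus\{i\}})\,\|\,\widehat p_i\big).$$
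Since $F(0)\le R$ and $F\ge0$, the average of these divergences over $i$ and $\gamma$ is at most $R/(\gamma_0n)$.

By Lemma 3, our risk is within $\Gamma\sqrt{2R/(\gamma_0n)}$ of the best rules that see $Z_i$ and the visible symbols. One such rule fills the other hidden positions with samples from $\nu$ and applies the Bayes denoiser. By (7), its regret is at most $\gamma_0\sqrt{n/\beta}$. Adding the two bounds proves the claim. ∎

#### B.5.2 Part (ii)

Take $\nu$ uniform, and let $\kappa>0$ be the smallest entry of $\Pi$. Then (7) holds with $\beta=\kappa$. We may assume that $n$ is large and $(1+R)\log n\le n^{1/4}$. Set $\gamma=(1+R)n^{-3/4}$, so that
$$n^{-3/4}\le\gamma\le\frac1{\sqrt n\log n}.$$

Replace $Q$ by its equal mixture with the uniform law, and put $\xi=\log(P/Q)$. Then $|\log Q|$ and $|\xi|$ are $O(n)$. Since $\mathbb E_P\xi\le R+\log2$ and $\mathbb E_Pe^{-\xi}\le1$, we have $\mathbb E_P|\xi|\le R+3$.

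**The denoiser.** For $A\in\{P,Q\}$ and $a\in\mathcal Z$, define
$$G_i^A(a)=\mathbb E\big[\log A(Z'_{-i},a)\mid Z_{-i}\big],$$
where $a$ occupies coordinate $i$. Apply (1) with $\widehat p_i(a)\propto\exp G_i^Q(a)$.

Write $\mathrm{osc}(v)=\max v-\min v$. The distributions proportional to $e^v$ and $e^{v'}$ are within $\mathrm{osc}(v-v')$ in $\ell_1$, as one sees by differentiating along the segment from $v$ to $v'$. Hence
$$\|\widehat p_i-P_i(\cdot\mid Z_{-i})\|_1\le\mathrm{osc}\big(G_i^P-\log P_i(\cdot\mid Z_{-i})\big)+\mathrm{osc}\big(G_i^P-G_i^Q\big).\tag{8}$$

**The first term.** Let $e_{Z_i}$ be the indicator vector of $Z_i$. Its conditional mean given $(Z_{-i},Z'_{-i})$ is $P_i(\cdot\mid Z_{-i})$. By orthogonality and (7),
$$\begin{aligned}\mathbb E\|P_i(\cdot\mid Z'_{-i})-P_i(\cdot\mid Z_{-i})\|_2^2&=\mathbb E\|P_i(\cdot\mid Z'_{-i})-e_{Z_i}\|_2^2-\mathbb E\|P_i(\cdot\mid Z_{-i})-e_{Z_i}\|_2^2\\&\lesssim\gamma\sqrt n.\end{aligned}$$
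Up to a term independent of $a$, the value $G_i^P(a)$ equals $\mathbb E[\log P_i(a\mid Z'_{-i})\mid Z_{-i}]$. All entries of $P_i$ are at least $\kappa$, where the logarithm is Lipschitz. The first term of (8) therefore has expectation $O\big((\gamma\sqrt n)^{1/2}\big)$.

**The second term.** We first show that $\mathbb E|\xi(Z')|\lesssim1+R$. Let $s(x,z)=\nu(z)/\Pi(x,z)-1$. The density of $(X,Z')$ relative to $(X,Z)$ is
$$\prod_j\big(1+\gamma s(x_j,z_j)\big)\le\exp\Big(\gamma\sum_js(x_j,z_j)\Big).$$
Given $X$, the variables $s(X_j,Z'_j)$ are independent and bounded, with means $O(\gamma)$. By Hoeffding's inequality, the exponent evaluated at $(X,Z')$ is $O(\gamma^2n+\gamma\sqrt{n\log n})=O(1)$ except with probability $n^{-5}$. Changing measure on the good event, and using $|\xi|=O(n)$ on its complement, gives $\mathbb E|\xi(Z')|\lesssim1+R$.

Now condition on $Z$ and define
$$\varphi_{i,a}=\frac{\mathbf 1\{Z'_i=a\}}{\Pr(Z'_i=a\mid Z)}-\frac{\mathbf 1\{Z'_i=Z_i\}}{\Pr(Z'_i=Z_i\mid Z)}.$$
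These variables are centered and independent across $i$. Their absolute values and variances are $O(1/\gamma)$. Moreover,
$$(G_i^P-G_i^Q)(a)-(G_i^P-G_i^Q)(Z_i)=\mathbb E[\xi(Z')\varphi_{i,a}\mid Z].$$
Choose symbols $a_i$ and signs $\epsilon_i$, as functions of $Z$, that maximize $\epsilon_i\,\mathbb E[\xi(Z')\varphi_{i,a_i}\mid Z]$. With $V=\sum_i\epsilon_i\varphi_{i,a_i}$, we obtain
$$\sum_i\mathrm{osc}(G_i^P-G_i^Q)\le2\,\mathbb E[\xi(Z')V\mid Z].$$
Since $\gamma n\ge n^{1/4}$, Bernstein's inequality gives $|V|\lesssim\sqrt{n\log n/\gamma}$ except with probability $n^{-5}$. Also $|\xi V|=O(n^3)$ always. The second term of (8), averaged over $i$, thus has expectation $O\big((1+R)\sqrt{\log n/(\gamma n)}\big)$.

**Conclusion.** For our choice of $\gamma$, both terms are $O\big(\sqrt{(1+R)\log n}\,n^{-1/8}\big)$. Estimate each $G_i^Q(a)$ from $n^3$ perturbed copies. This uses $O(n^4)$ evaluations and adds expected error $O(n^{-1/2})$. The estimate for coordinate $i$ depends only on $Z_{-i}$ and independent randomness, so Lemma 3 completes the proof. ∎

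## Appendix C Proofs of results in Appendix A

### C.1 Proof of Lemma 1

Let $A_{-i}$ be the marginal of $A$ without coordinate $i$. Then $AT=\frac1n\sum_iA_{-i}\otimes\nu$, with $\nu$ in position $i$, and likewise for $B$. Joint convexity and the chain rule give
$$\mathsf{KL}(AT\|BT)\le\frac1n\sum_i\mathsf{KL}(A_{-i}\|B_{-i})=\mathsf{KL}(A\|B)-\mathcal D(A\|B).\qquad∎$$

### C.2 Proof of Lemma 2

Running $T$ for $K\sim\mathrm{Poisson}(\sigma^2)$ steps resamples each coordinate independently with probability $\beta'=1-e^{-\beta}\le\beta$. By Assumption 1(b), there is a channel $\Pi_0$ with $\Pi(x,\cdot)=(1-\beta')\Pi_0(x,\cdot)+\beta'\nu$. Let $P_0$ be the output law of the source under $\Pi_0$.

Let $G$ be an independent geometric variable with the weights in (2). The kernel $k\mapsto P_0T^k$ maps the laws of $K$, $K+1$ and $K+G$ to $P$, $PT$ and $\widetilde P$, respectively. By data processing, it suffices to prove both claims for these laws on the integers.

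(i) The density of $K+1$ relative to $K$ is $k/\sigma^2$. Its variance under the law of $K$ is $\sigma^{-2}$.

(ii) Let $\pi$ and $\widetilde\pi$ be the laws of $K$ and $K+G$. Put $u(k)=(\sigma^2-k)_+/\sigma$. Then
$$\frac{\widetilde\pi_k}{\pi_k}=\frac1{1+\sigma}\sum_{g\ge0}\Big(\frac\sigma{1+\sigma}\Big)^g\prod_{j=0}^{g-1}\frac{(k-j)_+}{\sigma^2}.$$
For $a_j\ge0$, we have $\prod_j(1-a_j)_+\ge1-\sum_ja_j$. The $g$-th summand is therefore at least
$$1-\frac{g(1+u(k))}\sigma-\frac{g^2}{2\sigma^2}.$$
This is at least $3/8$ whenever $0\le g\le\sigma/(2(1+u(k)))$. There are at least $\sigma/(2(1+u(k)))$ such integers. Since $1+\sigma\le2\sigma$, we get $\pi_k/\widetilde\pi_k\le\frac{32}3(1+u(k))$.

Finally, $\mathbb E\,u(K)=\mathbb E|K-\sigma^2|/(2\sigma)\le1/2$. Hence $\sum_k\pi_k^2/\widetilde\pi_k\le16$. ∎

### C.3 Proof of Lemma 3

Condition on $Y$, and let $u$ be the conditional law of $X_i$. Then $Z_i$ has law $p=u\Pi$, so $u=p\Pi^+$. A rule $s:\mathcal Z\to\mathcal A$ has expected loss $\langle u,\ell_s\rangle$, where
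$$\ell_s(x)=\sum_z\Pi(x,z)\Lambda(x,s(z))\in[0,1].$$
The rule $\widehat s=\mathrm{dec}(\widehat p,\cdot)$ minimizes $\langle\widehat u,\ell_s\rangle$ for $\widehat u=\widehat p\,\Pi^+$. For every rule $s$, it follows that
$$\langle u,\ell_{\widehat s}-\ell_s\rangle\le\langle u-\widehat u,\ell_{\widehat s}-\ell_s\rangle\le\|u-\widehat u\|_1\le\Gamma\|p-\widehat p\|_1.$$
Average over $Y$. ∎

### C.4 Proof of Lemma 4

Fix $f^1,\dots,f^N$. The risk vectors $(r(x,f))_x$ of randomized denoisers form a compact convex set. By the minimax theorem,
$$\inf_f\max_{x,j}\big[r(x,f)-r(x,f^j)\big]=\max_{\text{law of }(J,X)}\big[\mathcal B(X\mid Z)-\mathbb E\,r(X,f^J)\big].$$
Take the supremum over $f^1,\dots,f^N$. For a fixed joint law, the smallest value of $\mathbb E\,r(X,f^J)$ is $\mathcal B(X\mid Z,J)$. ∎
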